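# A Short Proof of Selection Consistency for Thresholded Partial Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Liu and Lou (2017) introduced the thresholded partial correlation (TPC) method for elliptical linear models. Their main theorem asserts its selection consistency in ultrahigh dimension. This paper considers two questions: (a) whether the theorem has a simpler proof, and (b) for which signal strengths it is true. For (a), we write the Fisher transform of a partial correlation as an extremal ratio of two least squares values. One comparison of sample and population second moments then controls all the tests, with no recursion and no matrix inversion. The proof removes two of the five original conditions and raises the limit on the rate exponent $\nu$ from $1/5$ to $1/3$. For (b), with signals of order $n^{-d}$, we prove the published statement whenever $\nu\le 1-2d$, which is automatic for $d\le 2/5$. A normal example shows that it is false in all remaining cases.

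**Keywords and phrases:** Elliptical distribution; model selection consistency; partial correlation; partial faithfulness; Wielandt inequality.

## 1. Introduction

The PC-simple algorithm of Bühlmann, Kalisch and Maathuis (2010) selects predictors by testing partial correlations of increasing order. Its consistency proof uses the exact distribution of sample partial correlations under normality. Li, Liu and Lou (2017), henceforth LLL, adapted the tests to elliptical distributions by means of an estimated kurtosis. Their Theorem 2 states that the resulting method, the TPC, is consistent even with exponentially many predictors.

The difficulty outside the normal family is to control partial correlations of growing order. LLL start from five kinds of sample moments. They pass the errors through sums, products, quotients, square roots and logarithms, and apply the recursion for partial correlations once per conditioning variable. This requires all the intermediate correlations to stay away from $\pm1$. The constants also depend on the depth of the recursion and on the accuracy required. Both vary with $n$, and that dependence is not tracked.

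Related analyses have similar costs. Sondhi and Shojaie (2019) use the same recursion for sub-Gaussian data and conditioning sets of bounded size. Harris and Drton (2013) avoid it by perturbing an inverse correlation matrix, which introduces a smallest eigenvalue that the conditions of LLL do not bound uniformly. We follow Harris and Drton in working on a single event on which all the needed tests are correct.

Our proof rests on two observations. First, a relative error bound on second moments survives minimization, and hence survives regression on any number of variables. Second, all standardized linear combinations of an elliptical vector have the same law, so the probability of such a bound can be estimated without reference to the covariance matrix.

The tools are classical. The comparison of correlations under two inner products is the generalized Wielandt inequality (Bauer and Householder, 1960; Lin and Sinnamon, 2012, Theorem 2.6). The covering argument is the usual one for restricted isometries (Baraniuk et al., 2008; Vershynin, 2012). Relative covariance error is also the basic quantity in Kuchibhotla, Rinaldo and Wasserman (2020), who study normal approximation for regression coefficients and partial correlations. Our contribution is to combine these ideas into a direct proof for the TPC. The versions needed for that proof are all derived below.

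Section 2 describes the method and states the results, and section 3 concludes. The proofs are in the Appendix.

## 2. Thresholded partial correlation (TPC) approach

### 2.1 Elliptical linear model and partial correlations

Let
$$y=\mathbf x^T\boldsymbol\beta+\varepsilon,\qquad \operatorname{cov}(\mathbf x,\varepsilon)=0, \tag{2.1}$$
where $\mathbf x=(x_1,\dots,x_p)^T$ and all variables have mean zero. We observe $n$ independent copies of $(\mathbf x^T,y)$, whose dimension and law may depend on $n$. The law is elliptical, written $EC_{p+1}(0,\Sigma,\phi)$, if its characteristic function is $\phi(\mathbf t^T\Sigma\mathbf t)$. In that case put
$$W=y/\sqrt{\operatorname{var}(y)},\qquad \mu_4=EW^4=3(1+\kappa),$$
so that $\kappa$ is the marginal kurtosis. Let $\mathcal A=\{j:\beta_j\ne0\}$ and $d_0=|\mathcal A|$, and let $E_n$ denote the sample average.

For $j\notin\mathcal S$, the partial correlation $\rho_{j|\mathcal S}$ is the correlation between the residuals of $y$ and $x_j$ after least squares regression on $(1,x_{\mathcal S})$. Replacing $E$ by $E_n$ gives $\hat\rho_{j|\mathcal S}$. Their images under the Fisher transform $r\mapsto\frac12\log\{(1+r)/(1-r)\}$ are denoted by $Z_{j|\mathcal S}$ and $\hat Z_{j|\mathcal S}$.

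The following deterministic statement replaces the recursion.

**Theorem 1.** *Let $(\mathbf x^T,y)$ have a positive definite covariance matrix, and let $0<\eta\le1/2$. If*
$$|E_nf^2-Ef^2|\le\eta\,Ef^2\quad\text{for all } f\in\operatorname{span}(1,y,x_j,x_{\mathcal S}), \tag{2.2}$$
*then $\hat Z_{j|\mathcal S}$ is well defined and $\big||\hat Z_{j|\mathcal S}|-|Z_{j|\mathcal S}|\big|\le2\eta$.*

Appendix A contains the proof. The bound does not involve $|\mathcal S|$, any eigenvalue, or the distance of any correlation from $\pm1$.

### 2.2 The variable selection algorithm

With $\bar x_j=E_nx_j$, the kurtosis estimate of LLL is given by
$$3(1+\hat\kappa)=\frac1p\sum_{j=1}^p\frac{E_n(x_j-\bar x_j)^4}{\{E_n(x_j-\bar x_j)^2\}^2}. \tag{2.3}$$
At level $\alpha$, the threshold for a conditioning set of size $k$ is
$$\tau_k=\Phi^{-1}(1-\alpha/2)\sqrt{\frac{1+\hat\kappa}{n-1-k}}.$$

**Algorithm 1 (TPC).** Start from $\hat{\mathcal A}^{[0]}=\{1,\dots,p\}$. For $m=1,2,\dots$, set
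$$\hat{\mathcal A}^{[m]}=\big\{j\in\hat{\mathcal A}^{[m-1]}:\ |\hat Z_{j|\mathcal S}|>\tau_{m-1}\text{ for all }\mathcal S\subseteq\hat{\mathcal A}^{[m-1]}\setminus\{j\}\text{ with }|\mathcal S|=m-1\big\}.$$
Stop at the first $m$ with $|\hat{\mathcal A}^{[m]}|\le m$, and return $\hat{\mathcal A}_n(\alpha)=\hat{\mathcal A}^{[m]}$.

### 2.3 Theoretical properties

We need three of the five conditions of LLL, and keep their labels.

- **(D1)** Partial faithfulness: if $\rho_{j|\mathcal S}=0$ for some $\mathcal S\not\ni j$, then $\beta_j=0$.
- **(D2)** $(\mathbf x^T,y)\sim EC_{p+1}(0,\Sigma,\phi)$ with $\Sigma>0$, and $E\exp(s_0W^2)\le K$ for positive constants $s_0$ and $K$.
- **(D4)** Every nonzero $\rho_{j|\mathcal S}$ with $|\mathcal S|\le d_0$ satisfies $|\rho_{j|\mathcal S}|\ge c_n$, where $0<c_n\le1$ and $c_n^{-1}=O(n^d)$ for some $0<d<1/2$.

We do not assume their (D3), which bounds $\kappa$ away from $-1$, or their (D5), which bounds partial correlations away from $\pm1$.

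Two conventions have been made explicit. First, LLL write $c_n=O(n^{-d})$, but a lower bound on the signal is meant, as in Bühlmann, Kalisch and Maathuis (2010). Second, the moment bound in (D2) refers to the standardized response and is uniform in $n$. When $\phi$ does not vary with $n$, this follows from the condition $E\exp(sy^2)<\infty$ of LLL. When $\phi$ varies, some such uniformity is indispensable. Indeed, multiplying a normal vector by an independent Bernoulli$(1/n)$ variable preserves ellipticity and all partial correlations, but makes the entire sample zero with probability tending to $1/e$.

We use the same significance level as LLL:
$$\alpha_n=2\Big\{1-\Phi\Big(\frac{c_n}{2}\sqrt{\frac n{1+\kappa}}\Big)\Big\}. \tag{2.4}$$

**Theorem 2.** *Assume model (2.1) and (D1), (D2), (D4). Then $\alpha_n\to0$, and there is $\gamma>0$, depending only on $s_0$ and $K$, such that for $n\ge16(d_0+1)$,*
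$$P\{\hat{\mathcal A}_n(\alpha_n)\ne\mathcal A\}\le2(9p)^{d_0+3}\exp(-\gamma nc_n^2)+4np\exp(-\gamma n^{1/3}). \tag{2.5}$$
*In particular, let $d_0=O(n^b)$ and $\log p=O(n^\xi)$, where $b\ge0$, $\xi>0$ and*
$$\xi+b<\nu\le\min(1/3,\,1-2d).$$
*Then, for a constant $C>0$ not depending on $b$, $\xi$ or $\nu$,*
$$P\{\hat{\mathcal A}_n(\alpha_n)=\mathcal A\}\ge1-O\{\exp(-n^\nu/C)\}. \tag{2.6}$$

Appendix B contains the proof. The case of fixed $d_0$ is $b=0$.

LLL assert (2.6) for $p=o\{\exp(n^\xi)\}$ and $\xi+b<\nu<1/5$, with no relation between $\nu$ and $d$. Theorem 2 contains this assertion in full when $d\le2/5$. For $d>2/5$ it omits the exponents $\nu>1-2d$. The next result shows that the assertion is false for every omitted exponent.

**Theorem 3.** *Let $0<d<1/2$, $c_n=n^{-d}$ and $n,p\ge2$. Let*
$$y=c_nx_1+(1-c_n^2)^{1/2}e,$$
*where $x_1,\dots,x_p,e$ are independent standard normal variables. Then all five conditions of LLL hold, with $d_0=1$. For all large $n$ and every level $\alpha$,*
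$$P\{\hat{\mathcal A}_n(\alpha)\ne\mathcal A\}\ge\max\Big\{\frac14\exp(-2n^{1-2d}),\ 1-\frac{2n^{1-2d}+\log2}{\log p}\Big\}.$$

The first bound contradicts (2.6) whenever $\nu>1-2d$, already for $p=2$. If $\xi>1-2d$, take $\log p\asymp n^{\xi'}$ with $1-2d<\xi'<\xi$. The second bound then shows that the probability of correct selection tends to zero. Theorem 3 plays no part in the proof of Theorem 2.

## 3. Conclusion

Selection consistency of the TPC follows from a variational formula for the Fisher transform, one scalar tail bound and a covering argument. The proof covers every combination of exponents for which the theorem of LLL is true, under fewer conditions, and gives the finite sample bound (2.5). The restriction $\nu\le1-2d$ is necessary. The restriction $\nu\le1/3$ enters only through the estimated kurtosis, and we do not claim that it is optimal.

## References

- Baraniuk R, Davenport M, DeVore R, Wakin M. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*. 2008; 28:253–263.
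- Bauer FL, Householder AS. Some inequalities involving the euclidean condition of a matrix. *Numerische Mathematik*. 1960; 2:308–311.
- Bühlmann P, Kalisch M, Maathuis MH. Variable selection in high-dimensional linear models: partially faithful distributions and the PC-simple algorithm. *Biometrika*. 2010; 97:261–278.
- Harris N, Drton M. PC algorithm for nonparanormal graphical models. *Journal of Machine Learning Research*. 2013; 14:3365–3383.
- Kuchibhotla AK, Rinaldo A, Wasserman L. Berry–Esseen bounds for projection parameters and partial correlations with increasing dimension. 2020; arXiv:2007.09751.
- Li R, Liu J, Lou L. Variable selection via partial correlation. *Statistica Sinica*. 2017; 27:983–996.
- Lin M, Sinnamon G. The generalized Wielandt inequality in inner product spaces. 2012; arXiv:1201.6294.
- Sondhi A, Shojaie A. The reduced PC-algorithm: improved causal structure learning in large random networks. *Journal of Machine Learning Research*. 2019; 20. arXiv:1806.06209.
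- Tsybakov AB. *Introduction to Nonparametric Estimation*. Springer; New York: 2009.
- Vershynin R. Introduction to the non-asymptotic analysis of random matrices. In: *Compressed Sensing: Theory and Applications*. Cambridge University Press; 2012. 210–268.
- Yu B. Assouad, Fano, and Le Cam. In: *Festschrift for Lucien Le Cam*. Springer; New York: 1997. 423–435.

## Appendix

### Appendix A: Proof of Theorem 1

Define
$$R(u,v)=\min_{g\in\operatorname{span}(1,x_{\mathcal S})}E(uy+vx_j-g)^2,$$
and define $\hat R$ in the same way with $E_n$. Applying (2.2) to $uy+vx_j-g$ and minimizing over $g$ gives
$$(1-\eta)R\le\hat R\le(1+\eta)R. \tag{A.1}$$
The quadratic form $R$ is positive definite, hence so is $\hat R$. Thus $\hat Z_{j|\mathcal S}$ is well defined.

Residuals are linear in the variable being regressed. Therefore $R(u,v)=u^2\sigma_1^2+2uv\rho\sigma_1\sigma_2+v^2\sigma_2^2$, where $\rho=\rho_{j|\mathcal S}$ and $\sigma_1^2,\sigma_2^2$ are the two residual variances. As $(u,v)\neq0$ varies, $t=2uv\sigma_1\sigma_2/(u^2\sigma_1^2+v^2\sigma_2^2)$ ranges over $[-1,1]$. Hence
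$$\max_{(u,v)\ne0}\frac{R(u,v)}{R(u,-v)}=\max_{|t|\le1}\frac{1+\rho t}{1-\rho t}=\exp(2|Z_{j|\mathcal S}|).$$
The same identity holds for $\hat R$ and $\hat Z_{j|\mathcal S}$. By (A.1), each of the two maxima is at most $(1+\eta)/(1-\eta)$ times the other. Consequently
$$\big||\hat Z_{j|\mathcal S}|-|Z_{j|\mathcal S}|\big|\le\frac12\log\frac{1+\eta}{1-\eta}\le\frac{\eta}{1-\eta}\le2\eta.\qquad\square$$

### Appendix B: Proofs of Theorems 2 and 3

We use one standard tail bound, a form of Bernstein's inequality.

**Lemma 1.** *Let $U\ge0$ be a function of one observation, with $Ee^{sU}\le2$ for some $0<s\le1$. Then for $0<t\le1$,*
$$P(|E_nU-EU|>t)\le2\exp(-ns^2t^2/4).$$

*Proof.* For $|\lambda|\le s$, comparing power series gives $e^{\lambda U}\le1+\lambda U+(\lambda/s)^2(e^{sU}-1)$. Hence $Ee^{\lambda U}\le\exp(\lambda EU+\lambda^2/s^2)$. Apply Markov's inequality to $\exp\{n\lambda(E_nU-EU)\}$ with $\lambda=\pm s^2t/2$. $\square$

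#### Proof of Theorem 2

The algorithm is invariant under rescaling of the predictors, so assume $Ex_j^2=1$ for all $j$. By (D2) and Jensen's inequality, there is $s\in(0,1]$, depending only on $s_0$ and $K$, with $Ee^{s(1+W^2)}\le2$.

The linear combination $(\mathbf x^T,y)\mathbf t$ has characteristic function $u\mapsto\phi(u^2\mathbf t^T\Sigma\mathbf t)$, so it is distributed as a multiple of $W$. Thus any $f\in\operatorname{span}(1,y,\mathbf x)$ with $Ef^2=1$ is distributed as $a+\sigma W$ with $a^2+\sigma^2=1$. Since $(a+\sigma W)^2\le1+W^2$, every such $f$ satisfies
$$Ee^{sf^2}\le2. \tag{B.1}$$
In particular $Ex_j^4=\mu_4\in[1,4/s^2]$. As $nc_n^2\to\infty$, it follows that $\alpha_n\to0$. Put
$$\eta=\frac{c_n}{20\sqrt{\mu_4}}\le\frac{c_n}{20}\le\frac1{20}.$$

**Step 1: Second moments.** Let $G$ be the event that (2.2) holds for all $j$ and all $\mathcal S\not\ni j$ with $|\mathcal S|\le d_0$. This involves at most $p^{d_0+1}$ spaces, each of dimension at most $d_0+3$.

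Fix one of these spaces and give it the inner product $E(fg)$. The symmetric form $q(f,g)=E_n(fg)-E(fg)$ has operator norm $M=\max_{Ef^2=1}|q(f,f)|$. Take a maximal $1/4$-separated subset $N$ of the unit sphere. The open balls of radius $1/8$ about its points are disjoint and lie in a ball of radius $9/8$, so $|N|\le9^{d_0+3}$.

Every unit vector $f$ lies within $1/4$ of some $g\in N$, and then
$$|q(f,f)-q(g,g)|=|q(f-g,f+g)|\le M/2.$$
Hence $M\le2\max_{g\in N}|q(g,g)|$. By (B.1), Lemma 1 applies with $U=g^2$ and $t=\eta/2$, and a union bound gives
$$P(G^c)\le2(9p)^{d_0+3}\exp(-ns^2\eta^2/16). \tag{B.2}$$

**Step 2: The thresholds.** It suffices to locate $1+\hat\kappa$ within constant factors. Put $L=n^{1/3}$ and $U_j=\min(x_j^2,\,x_j^4/L)$. Let $H$ be the event that, for every $j$, all $n$ observed values of $x_j^2$ are at most $L$ and $E_nU_j\le EU_j+1/L$. By (B.1), Markov's inequality and Lemma 1,
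$$P(H^c)\le p\,(2ne^{-sL}+2e^{-s^2L/4})\le4np\exp(-s^2n^{1/3}/4). \tag{B.3}$$

On $H$ we have $E_nx_j^4=LE_nU_j\le\mu_4+1\le2\mu_4$. On $G$ we have $|\bar x_j|=|q(1,x_j)|\le\eta$ and $E_n(x_j-\bar x_j)^2\ge1-\eta$. On $G\cap H$, the Cauchy–Schwarz and Minkowski inequalities therefore give
$$1\le\frac{E_n(x_j-\bar x_j)^4}{\{E_n(x_j-\bar x_j)^2\}^2}\le\frac{\{(2\mu_4)^{1/4}+\eta\}^4}{(1-\eta)^2}\le2\mu_4\frac{(1+\eta)^4}{(1-\eta)^2}\le3\mu_4.$$
Averaging over $j$ yields $1/\mu_4\le(1+\hat\kappa)/(1+\kappa)\le3$.

At the level (2.4), the thresholds are
$$\tau_k=\frac{c_n}2\sqrt{\frac{1+\hat\kappa}{1+\kappa}\cdot\frac n{n-1-k}}.$$
For $k\le d_0$ we have $1\le n/(n-1-k)\le16/15$. Hence, on $G\cap H$,
$$10\eta\le\tau_k\le\sqrt{0.8}\,c_n<0.9\,c_n\qquad(0\le k\le d_0). \tag{B.4}$$

**Step 3: The algorithm.** Work on $G\cap H$. Theorem 1 and (B.4) give two facts.

(i) Let $j\in\mathcal A$, $j\notin\mathcal S$ and $|\mathcal S|\le d_0$. By (D1) and (D4), $|Z_{j|\mathcal S}|\ge|\rho_{j|\mathcal S}|\ge c_n$. Hence $|\hat Z_{j|\mathcal S}|\ge c_n-2\eta\ge0.9\,c_n>\tau_{|\mathcal S|}$.

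(ii) Let $j\notin\mathcal A$. The residual of $y$ on $(1,x_{\mathcal A})$ is $\varepsilon$, which is uncorrelated with $\mathbf x$, so $Z_{j|\mathcal A}=0$. Hence $|\hat Z_{j|\mathcal A}|\le2\eta<\tau_{d_0}$.

We conclude as for the population algorithm of Bühlmann, Kalisch and Maathuis (2010). By (i), $\mathcal A\subseteq\hat{\mathcal A}^{[m]}$ at every step $m\le d_0+1$ that is reached. If the algorithm stops at some $m\le d_0$, its output contains $\mathcal A$ and has at most $d_0$ elements, so it equals $\mathcal A$. Otherwise, at step $d_0+1$, each remaining $j\notin\mathcal A$ is tested with $\mathcal S=\mathcal A$ and is removed by (ii). The algorithm then stops with output $\mathcal A$.

Thus the error probability is at most $P(G^c)+P(H^c)$. Since $\eta^2\ge s^2c_n^2/1600$, the bounds (B.2) and (B.3) give (2.5) with $\gamma=s^4/25600$.

Finally, under the growth conditions, $n\ge16(d_0+1)$ for large $n$. Both $(d_0+3)\log(9p)$ and $\log(np)$ are $O(n^{\xi+b})=o(n^\nu)$. Since $\nu\le\min(1/3,1-2d)$, both $nc_n^2$ and $n^{1/3}$ are at least a fixed positive multiple of $n^\nu$. So (2.5) implies (2.6). $\square$

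#### Proof of Theorem 3

The model is normal, so $\kappa=0$. For every admissible $\mathcal S$ we have $\rho_{1|\mathcal S}=c_n\le2^{-d}$ and $\rho_{j|\mathcal S}=0$ for $j\ne1$. All partial correlations among the predictors given other predictors vanish. This verifies the five conditions.

Let $P_j$ be the law of the sample when $x_j$ replaces $x_1$ as the active predictor. For $j\ne k$ and large $n$, the Kullback–Leibler divergence is
$$D=\mathrm{KL}(P_j,P_k)=\frac{nc_n^2\,E(x_j-x_k)^2}{2(1-c_n^2)}=\frac{nc_n^2}{1-c_n^2}\le2n^{1-2d}.$$
The events $B_j=\{\hat{\mathcal A}_n(\alpha)=\{j\}\}$ are disjoint. The algorithm treats the predictors symmetrically, so $\pi=P_j(B_j)$ does not depend on $j$.

The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that $P(B^c)+Q(B)\ge\frac12\exp\{-\mathrm{KL}(P,Q)\}$ for any probability measures $P,Q$ and any event $B$. Therefore
$$2(1-\pi)\ge P_1(B_1^c)+P_2(B_1)\ge\tfrac12e^{-D},$$
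which gives the first bound.

Fano's inequality (Yu, 1997) states that $p^{-1}\sum_jP_j(B_j)\le(D+\log2)/\log p$ for disjoint events $B_j$ and laws $P_1,\dots,P_p$ with pairwise divergences at most $D$. Here the left side equals $\pi$, which gives the second bound. $\square$
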